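# Multilevel wavelet frame shrinkage and nonlinear diffusion: convergence without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated wavelet frame shrinkage is formally a discretization of a nonlinear diffusion. Dong, Jiang, and Shen proved convergence for one decomposition level and a monotone flux. We study nonconvex shrinkage as the number of levels tends to infinity. The setting is B-spline framelets on the torus, with Lipschitz gradient fluxes and a CFL condition; the finest level is discarded and the other levels share the time step equally. When the formal limit equation is well-posed, we prove that the iteration converges to it for all $L^2$-convergent data if and only if the limiting partial sums of the fluxes, taken from the finest level, are all monotone. No individual level has to be monotone. In particular, Perona–Malik shrinkage with suitably decreasing contrast parameters converges to a well-posed flow with linear growth energy, while the same diffusivities in reverse order fail to converge for some data. We also treat planar Gaussian derivative wavelets with one threshold at all scales below a coarsest scale tied to that threshold. For smooth data, every smooth diffusivity with values in $(0,1]$ then gives first-order convergence to a forward parabolic equation, whose flux is a primitive of the diffusivity.

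## 1. Introduction

Wavelet shrinkage [12, 7] and nonlinear diffusion [19] are two standard ways of denoising an image without blurring its edges. For a single decomposition level there is a dictionary between them. One step of translation invariant shrinkage is an explicit time step for $u_t=\operatorname{div}f(\nabla u)$, where the flux $f$ is, up to scaling, the part of a coefficient that the shrinkage removes. This was found for Haar wavelets in [22, 18]. Dong, Jiang, and Shen [11], building on [3], extended it to general wavelet frames and equations. The dictionary expresses consistency. Convergence is proved in [11, Theorem 4.11] for one level and a monotone flux.

Many useful shrinkage rules have nonmonotone fluxes. The model case is the Perona–Malik (PM) flux $a/(1+|a|^2)$, whose equation is ill-posed [13]. Smoothing at a fixed scale restores well-posedness [5], but removing a regularization is delicate. For the fourth-order regularization in one dimension, limits exist along subsequences and depend discontinuously on the data [4]. The total variation (TV) flow has been obtained as a rescaled limit of another regularization, through its convexified energies [8].

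Wavelet methods also use several levels, which [11, section 2.5.1] names as their advantage over finite differences. In the experiments of [1], adapting a nonconvex rule to the level gave the largest gain. Didas, Steidl, and Weickert [10, 9] wrote multiscale shrinkage as an integrodifferential equation, and Chambolle and Lucier [6] identified iterated soft shrinkage with gradient descent for a convex Besov seminorm. The consistency calculations of [11] extend to several levels, as its authors point out, and simply add up the fluxes. To our knowledge, it has not been determined when a nonconvex multilevel iteration converges to the equation so obtained. This paper addresses that question.

First, we give a necessary and sufficient condition for the scheme in which the levels share the time step equally (Theorem 3.1). The fluxes must be summed from fine to coarse, and every partial sum must be monotone in the limit. Backward diffusion at one level can thus be compensated by finer levels but not by coarser ones, a distinction that Taylor expansion does not see. The theorem holds in every dimension, for all $L^2$ data, and with a linear restoration model embedded in the iteration.

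Second, the condition can hold when every level except the discarded one uses a PM diffusivity. The discrete energies are then not even uniformly semiconvex, and the numerical viscosity tends to zero. Nevertheless, the iterates converge to a contraction semigroup, even in the presence of pixel noise of fixed variance. For denoising, all steady states converge to the minimizer of one convex functional.

Finally, the same mechanism acts in the classical algorithm that uses one threshold at all scales. For planar Gaussian derivative wavelets and smooth data, the one-level flux $r\,g(r^2)$ is replaced by $\int_0^{Kr} g(\rho^2)\,d\rho$, where $K$ measures the depth (Theorem 3.6). This function increases for every positive $g$. If $g(\rho^2)$ is integrable and $K$ then tends to infinity, the limit is the TV flow, and the shrinkage rule affects only its speed.

The results are asymptotic, and they do not cover discontinuous rules such as hard thresholding. The last result concerns continuous scales and smooth data only.

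Section 2 defines the algorithm and explains the main idea. Section 3 states the results, and section 4 proves them.

## 2. Preliminaries and main ideas

### 2.1. B-spline framelets

Let $\Omega=\mathbb R^d/\mathbb Z^d$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L^2(\Omega)$. For $h=2^{-n}$, let $V_h$ be the space of functions that are constant on the grid cells of side $h$, and let $\Pi_h$ be the orthogonal projection onto $V_h$. Put
$$r_l=2^lh,\qquad \delta_{l,i}u=u(\cdot+r_le_i)-u,\qquad \nabla_hu=h^{-1}(\delta_{0,i}u)_{i=1}^d .$$

Fix $m\ge1$. Up to shifts and signs, the undecimated transform for the tensor product B-spline framelets of order $m$ [20] is given by
$$Q_{l,\beta}=\prod_{i=1}^d\binom m{\beta_i}^{1/2}\big(I+\tfrac12\delta_{l,i}\big)^{m-\beta_i}\big(\tfrac12\delta_{l,i}\big)^{\beta_i},\qquad W_{l,\beta}=Q_{l,\beta}Q_{l-1,0}\cdots Q_{0,0},$$
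for $\beta\in\{0,\dots,m\}^d$. The cases $m=1,2$ are the Haar and piecewise linear framelets. We have $\sum_\beta Q_{l,\beta}^\top Q_{l,\beta}=I$. Hence the transform $W$, consisting of $W_{J,0}$ and of all $W_{l,\beta}$ with $0\le l\le J$ and $\beta\neq0$, satisfies $W^\top W=I$.

The first-order bands of level $l$ define a gradient
$$D_lu=\gamma_l^{-1}(W_{l,e_i}u)_{i=1}^d,\qquad \gamma_l=\tfrac12\sqrt m\,r_l .$$
The operator $r_l^{-1}\delta_{l,i}$ is an average of translates of $h^{-1}\delta_{0,i}$. Therefore each component of $D_lu$ is an average of translates, by distances $O(r_l)$, of the same component of $\nabla_hu$. We also set $B=I-Q_{0,0}^\top Q_{0,0}$.

On $V_h$ we use the discrete Fourier transform, with frequencies $\xi\in2\pi\mathbb Z^d\cap(-\pi/h,\pi/h]^d$ and normalization $\|u\|^2=\sum|\hat u(\xi)|^2$. For $\sigma>0$, put $|u|_\sigma^2=\sum|\xi|^{2\sigma}|\hat u(\xi)|^2$; this increases with $\sigma$. With constants depending only on $d$ and $m$, the symbols satisfy
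$$|\hat D_l|\le C\min(|\xi|,r_l^{-1}),\qquad |\hat D_l-\hat\nabla_h|\le C|\xi|\min(1,r_l|\xi|),\tag{2.1}$$
$$0\le\hat B=1-\prod_i\cos^{2m}(h\xi_i/2)\le1,\qquad \hat B\asymp h^2|\xi|^2,\qquad|\hat\nabla_h|\asymp|\xi| .\tag{2.2}$$

### 2.2. Iterative multilevel shrinkage

The flux used at level $l$ will approximate $f(l/J,\cdot)$, where $f$ is a fixed family.

**Assumption 2.1.** The function $F:[0,1]\times\mathbb R^d\to\mathbb R$ is measurable in $s$ and $C^1$ in $a$, with $F(s,0)=0$. For some $L>0$, each $f=f(s,\cdot)=\nabla_aF(s,\cdot)$ satisfies
$$|f(a)-f(a')|\le L|a-a'|,\qquad |f(a)|^2\le L\,f(a)\cdot a .\tag{2.3}$$
Define the *cumulative flux* and its potential by
$$\Psi(s,a)=\int_0^sf(s',a)\,ds',\qquad G(s,a)=\int_0^sF(s',a)\,ds' .$$
For each $J$, the level fluxes $f_l=\nabla F_l$, $1\le l\le J$, with $F_l(0)=0$, satisfy (2.3) and
$$\operatorname{Lip}\big(\Psi_j-\Psi(j/J,\cdot)\big)\le \frac LJ\quad(0\le j\le J),\qquad\text{where }\Psi_j=\frac1J\sum_{l=1}^jf_l .\tag{2.4}$$

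The averages of $f(s,\cdot)$ over $(l-1)/J<s<l/J$ are always an admissible choice of $f_l$. The second inequality in (2.3) holds for $f(a)=g(|a|^2)a$ whenever $0\le g\le L$. It implies $f(0)=0$ and $F\ge0$. Monotonicity of $f$ is not assumed.

The shrinkage operator $S$ sets the highpass coefficients of level $0$ to zero. For $1\le l\le J$, it acts pointwise on the vector $c=(W_{l,e_i}u)_i$ by
$$c\longmapsto c-\frac{\tau}{J\gamma_l}\,f_l(c/\gamma_l).$$
All other coefficients are kept. This is the rule of [11, (3.17), (3.22)], applied with mesh size $r_l$ and time step $\tau/J$. Since $W^\top W=I$,
$$W^\top S(Wu)=u-Bu-\tau N(u),\qquad N(u)=\frac1J\sum_{l=1}^JD_l^\top f_l(D_lu).\tag{2.5}$$

Let $A$ be a bounded linear operator from $L^2(\Omega)$ to a Hilbert space, and let $b$ be an element of that space. As in [11, (3.48)], we iterate in $V_h$:
$$\tilde u^k=W^\top S(Wu^k),\qquad u^{k+1}=\tilde u^k-\tau\,\Pi_hA^*(A\tilde u^k-b).\tag{2.6}$$
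Pure shrinkage is the case $A=0$.

**Assumption 2.2.** All limits for (2.6) are taken along a sequence of triples $(h,J,\tau)$ with
$$J\to\infty,\qquad 2^Jh\le1,\qquad h^2/\tau\to0,\qquad L\tau\le c_0Jh^2 .$$
Here $c_0=c_0(d,m)>0$ is a small constant fixed in section 4.

The third condition says that the numerical viscosity caused by discarding level $0$ vanishes. The fourth is a CFL condition. For example, one may take full depth $J=\log_2(1/h)$ and $\tau=c_0Jh^2/L$. Note that $J^ph\to0$ and $J^p\tau\to0$ for every $p$.

### 2.3. The limit equation

Formally, (2.6) discretizes
$$U_t=\operatorname{div}\Psi(1,\nabla U)-A^*(AU-b),\qquad U(0)=u_0 .\tag{2.7}$$
Suppose that $\Psi(1,\cdot)$ is monotone, that is, $G(1,\cdot)$ is convex. With $P_\varepsilon=e^{\varepsilon\Delta}$, define
$$E(u)=\sup_{\varepsilon>0}\int_\Omega G(1,\nabla P_\varepsilon u),\qquad R(u)=\tfrac12\|Au-b\|^2,\qquad\mathcal E=E+R .$$
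By Jensen's inequality, the integral increases as $\varepsilon\downarrow0$. Thus $E$ is convex and lower semicontinuous on $L^2$, it equals $\int G(1,\nabla u)$ for smooth $u$, and $E(P_\varepsilon u)\uparrow E(u)$.

By the solution of (2.7) we mean the gradient flow of $\mathcal E$. We use the following facts [2, Chapter III]. For every $u_0\in L^2$ there is a unique $U\in C([0,\infty);L^2)$, locally absolutely continuous for $t>0$, with $U(0)=u_0$ and $-U_t\in\partial\mathcal E(U)$ for almost every $t$. The map $u_0\mapsto U(t)$ is nonexpansive. If $\mathcal E(u_0)<\infty$, then
$$\int_0^T\|U_t\|^2dt=\mathcal E(u_0)-\mathcal E(U(T)),\qquad \lim_{T\to\infty}\mathcal E(U(T))=\inf\mathcal E .\tag{2.8}$$

### 2.4. Main idea

An oscillation of wavelength $r_j$ is seen by the levels $l\le j$ and is averaged out by the coarser ones. It should therefore be governed by $\Psi(j/J,\cdot)$, and not by the total flux $\Psi(1,\cdot)$. The difficulty is that an iterate may oscillate at all scales at once, with large amplitude. Lemma 4.2 shows that, in the $H^{1/2}$ inner product, all interactions between scales together cost only a constant times the weight $1/J$ of one level. The vanishing numerical viscosity absorbs this cost.

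## 3. Multilevel shrinkage and nonlinear evolution equations

### 3.1. The convergence criterion

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\Psi(1,\cdot)$ be monotone. Then the following are equivalent.*

1. *$\Psi(s,\cdot)$ is monotone for every $s\in(0,1)$.*
2. *For all $A$ and $b$, all $u_0\in L^2(\Omega)$, and all starting values $u^0=u_h^0\in V_h$ that converge to $u_0$ in $L^2$, the iterates (2.6) and the solution of (2.7) satisfy*
$$\max_{k\tau\le T}\|u^k-U(k\tau)\|\to0\qquad\text{for every }T>0 .$$
3. *For $A=0$, all smooth $u_0$, and all $u_h^0\in V_h$ that converge uniformly to $u_0$ with $\|\nabla_hu_h^0\|_\infty$ bounded, we have $u^{\lfloor t/\tau\rfloor}\to U(t)$ in $L^2$ for every $t>0$.*

Restoration algorithms are often run until they stop changing. Under the same criterion, nonconvexity leaves no spurious bounded steady states in the limit.

**Corollary 3.2.** *Assume the hypotheses and condition 1 of Theorem 3.1. If $u_h$ are fixed points of (2.6) that are bounded in $L^2$, then every weak limit point of $(u_h)$ minimizes $\mathcal E$. If $A=I$, then fixed points exist for all small $h$, and every sequence of them converges in $L^2$ to the unique minimizer of $\mathcal E$.*

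### 3.2. Diffusions from Perona–Malik shrinkage

**Example 3.3.** Use the PM diffusivity with contrast parameter $J/l$ at level $l$:
$$f(s,a)=\frac a{1+s^2|a|^2},\qquad f_l=f(l/J,\cdot).$$
With $r=s|a|$, the eigenvalues of $D_af$ are $(1+r^2)^{-1}$ and $(1-r^2)(1+r^2)^{-2}$. Their total variations in $r$ are $1$ and $5/4$, and the eigenvectors do not depend on $s$. The usual Riemann sum estimate therefore gives (2.4), and Assumption 2.1 holds with $L=5/4$.

None of the $f_l$ is monotone. However, $\Psi(s,a)=\arctan(s|a|)\,a/|a|$ is monotone for every $s$. For all $L^2$ data, the iteration therefore converges to the solution of
$$U_t=\operatorname{div}\Big(\arctan|\nabla U|\,\frac{\nabla U}{|\nabla U|}\Big)-A^*(AU-b).\tag{3.1}$$
The energy $E$ has linear growth, so it is finite on images of bounded variation, including those with jumps. Remark 4.5 shows that the discrete energies are far from convex.

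**Example 3.4** (order matters). Replace $f_l$ by $f_{J+1-l}$ in Example 3.3, and take $L=3$. The formal limit is still (3.1). But now
$$|\Psi(s,a)|=\arctan|a|-\arctan((1-s)|a|)$$
tends to zero as $|a|\to\infty$ for $0<s<1$. So statement 3 of Theorem 3.1 fails.

Similarly, let $f(s,a)=a/(1+|a|^2)$ for $s\le\frac12$ and $f(s,a)=2a-a/(1+|a|^2)$ for $s>\frac12$. All diffusivities are positive, and for $A=0$ the formal limit is the heat equation. Yet statement 3 fails. If the two halves are exchanged, the iteration converges for all data.

**Corollary 3.5.** *In Example 3.3, let Assumption 2.2 hold, let $A=0$, and let $u^0=\Pi_hu_0+\eta$ with $u_0\in L^2$. Suppose that the pixel values of $\eta$ are independent and centered, with a common variance independent of $h$. Then $\max_{J\le k\le T/\tau}\|u^k-U(k\tau)\|\to0$ in probability, where $U$ solves (3.1) with datum $u_0$.*

### 3.3. Further development: one threshold for all scales

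Let $d=2$. The functions $\varepsilon\nabla P_\varepsilon u$ are the coefficients of $u$ with respect to Gaussian derivative wavelets whose $L^2(\mathbb R^2)$ norms do not depend on $\varepsilon$. The customary choice for white noise [12, 7] is then a single threshold $\lambda$. Fix $K>0$, and use the scales $0<\varepsilon\le K\lambda$. They form a continuous tight frame:
$$\|u\|^2=\|P_{K\lambda}u\|^2+2\int_0^{K\lambda}\|\varepsilon\nabla P_\varepsilon u\|^2\,\frac{d\varepsilon}{\varepsilon^2}.$$

Replace each highpass coefficient $c$ by $(1-g(|c|^2/\lambda^2))c$ and reconstruct. Substituting $\varepsilon=\lambda s$ gives the iteration
$$u^{k+1}=u^k+\tau\operatorname{div}\int_0^KP_{\lambda s}f(s,\nabla P_{\lambda s}u^k)\,ds,\qquad\tau=2\lambda,\quad f(s,a)=g(s^2|a|^2)\,a .\tag{3.2}$$
Its cumulative flux and formal limit are
$$\Psi(s,a)=\frac a{|a|}\int_0^{s|a|}g(r^2)\,dr,\qquad U_t=\operatorname{div}\Psi(K,\nabla U),\quad U(0)=u_0 .\tag{3.3}$$
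Here a single octave carries a fixed share of the flux, so Theorem 3.1 does not apply. A different argument works for smooth data.

**Theorem 3.6.** *Let $g\in C^\infty([0,\infty))$ with $0<g\le1$, let $u_0\in C^\infty(\Omega)$, and let $K,T>0$. Then (3.3) has a global smooth solution $U$. There is a constant $C$ such that, whenever $\lambda$ and $\|u^0-u_0\|_{H^3}$ are small enough, the iterates (3.2) satisfy*
$$\max_{k\tau\le T}\|u^k-U(k\tau)\|_{H^3}\le C\big(\lambda+\|u^0-u_0\|_{H^3}\big).$$

**Corollary 3.7.** *Assume in addition that $\gamma=\int_0^\infty g(r^2)\,dr<\infty$, and take $u^0=u_0$. Let $V$ be the gradient flow of $\gamma\int|Du|$ starting from $u_0$. Then*
$$\lim_{K\to\infty}\ \limsup_{\lambda\to0}\ \max_{k\tau\le T}\|u^k-V(k\tau)\|=0 .$$

**Remark 3.8.** For $g(x)=1/(1+x)$ and $K=1$, equation (3.3) is again (3.1) with $A=0$. The uniform threshold is a borderline choice. If the threshold at scale $\lambda s$ is $\lambda s^\theta$ with $0<\theta\le1$, the formal flux has modulus $\int_0^K|a|(1+s^{2-2\theta}|a|^2)^{-1}ds$. By dominated convergence this tends to zero as $|a|\to\infty$, so the formal equation is forward-backward.

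## 4. Convergence analysis

### 4.1. Sufficiency of the criterion

Throughout this subsection, $\Psi(s,\cdot)$ is monotone for all $s\in[0,1]$. Up to and including Lemma 4.3, constants $C$ depend only on $d$ and $m$. We decrease $c_0$ finitely many times, in terms of such constants only.

#### 4.1.1. Consistency

Let $J'=J-\lceil\sqrt J\rceil$, and define the convex functional
$$E_h(u)=\int_\Omega G(J'/J,\nabla_hu).$$

**Proposition 4.1.** *For all $u,w\in V_h$,*
$$\langle N(u),u-w\rangle\ge-CL|w|_1^2\tag{4.1}$$
*and*
$$\langle N(u),u-w\rangle\ge E_h(u)-E_h(w)-CL\Big(\frac{|u|_1^2}J+\frac{|w|_1^2}{\sqrt J}+2^{-\sqrt J/2}\big(|u|_{3/2}^2+|w|_{3/2}^2\big)\Big).\tag{4.2}$$

*Proof.* The left side equals $J^{-1}\sum_l\langle f_l(D_lu),D_l(u-w)\rangle$. By (2.3),
$$f_l(a)\cdot(a-a')\ge L^{-1}|f_l(a)|^2-|f_l(a)||a'|\ge-\tfrac L4|a'|^2 .$$
This proves (4.1). It also shows that the levels $l>J'$ contribute at least $-CLJ^{-1/2}|w|_1^2$.

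For $l\le J'$ we have $r_l\le2^{-\sqrt J}$, and (2.1) gives $\|(D_l-\nabla_h)u\|\le Cr_l^{1/2}|u|_{3/2}$. Replacing $D_l$ by $\nabla_h$ in these levels therefore costs at most the last error term of (4.2). What remains is $\langle\Psi_{J'}(\nabla_hu),\nabla_h(u-w)\rangle$.

By (2.4), replacing $\Psi_{J'}$ by $\Psi(J'/J,\cdot)$ costs at most $CLJ^{-1}(|u|_1^2+|w|_1^2)$. Convexity of $G(J'/J,\cdot)$ now gives (4.2). ∎

To use (4.2), we need a bound on $|u^k|_{3/2}$ that is polynomial in $J$.

#### 4.1.2. Stability

For scalar or vector valued grid functions, define
$$[u,w]=\sum_{i=1}^d\sum_{j=0}^{n-1}r_j^{-1}\langle\delta_{j,i}u,\delta_{j,i}w\rangle .$$
Summing geometric series gives, for every $l$,
$$\sum_{j\le l}r_j^{-1}\min(1,r_j|\xi|)^2\le C|\xi|\min(1,r_l|\xi|).\tag{4.3}$$
The symbol of $[\cdot,\cdot]$ is $\sum_{i,j}4r_j^{-1}\sin^2(r_j\xi_i/2)$, which is at most $C|\xi|$ by (4.3). If $\xi_i\ne0$, there is $j\in\{0,\dots,n-1\}$ with $\pi/2<r_j|\xi_i|\le\pi$. Hence the symbol is comparable to $|\xi|$, and $[u,u]\asymp|u|_{1/2}^2$.

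The next inequality is the main estimate of the paper. It plays the role that the sharp Gårding inequality plays for linear difference schemes [15].

**Lemma 4.2.** *For every $u\in V_h$,*
$$[N(u),u]\ge-\frac{CL}J\,|u|_{3/2}^2 .$$

*Proof.* Put $v=\nabla_hu$ and $v_l=D_lu$. Since $D_l$ commutes with translations,
$$[N(u),u]=\frac1J\sum_{i,j}r_j^{-1}\sum_{l=1}^J\langle\delta_{j,i}f_l(v_l),\delta_{j,i}v_l\rangle .$$
Fix $i$, write $\delta_j=\delta_{j,i}$, and split the inner sum at $l=j$.

*Levels $l>j$.* Each inner product is at most $L\|\delta_jv_l\|^2$ in modulus. By (2.1) and (4.3),
$$\sum_l\sum_{j<l}r_j^{-1}\|\delta_jv_l\|^2\le C\sum_\xi|\xi|^3|\hat u(\xi)|^2\sum_l\min(1,r_l|\xi|)\min\big(1,(r_l|\xi|)^{-2}\big)\le C|u|_{3/2}^2 .$$

*Levels $l\le j$.* We replace $v_l$ by $v$. Let $y_l=\|v_l-v\|$. The components of $v_l$ are averages of translates of those of $v$, so $\|\delta_jv_l\|\le\|\delta_jv\|$. Hence
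$$\begin{aligned}\big|\langle\delta_jf_l(v_l),\delta_jv_l\rangle-\langle\delta_jf_l(v),\delta_jv\rangle\big|&\le\|\delta_j(f_l(v_l)-f_l(v))\|\,\|\delta_jv_l\|+\|\delta_jf_l(v)\|\,\|\delta_j(v_l-v)\|\\&\le4L\,y_l\|\delta_jv\| .\end{aligned}$$
By (2.1) and (4.3), both $\sum_lr_l^{-1}y_l^2$ and $\sum_jr_j^{-1}\|\delta_jv\|^2$ are at most $C|u|_{3/2}^2$. Young's inequality for sequences then gives
$$\sum_j\sum_{l\le j}r_j^{-1}y_l\|\delta_jv\|=\sum_j\sum_{l\le j}2^{-(j-l)/2}\big(r_l^{-1/2}y_l\big)\big(r_j^{-1/2}\|\delta_jv\|\big)\le C|u|_{3/2}^2 .$$

*The main term.* Up to an error of at most $CLJ^{-1}|u|_{3/2}^2$, we are left with
$$\sum_jr_j^{-1}\big\langle\delta_j\Psi_{\min(j,J)}(v),\delta_jv\big\rangle .$$
By (2.4), each $\Psi_{\min(j,J)}$ is a monotone map plus a map with Lipschitz constant $L/J$. The last sum is thus at least
$$-\frac LJ\sum_jr_j^{-1}\|\delta_jv\|^2\ge-\frac{CL}J|u|_{3/2}^2 .\qquad∎$$

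**Lemma 4.3.** *Let $u,w\in V_h$ and $\tilde u=W^\top S(Wu)$. If $c_0$ is small enough, then*
$$\|\tilde u-w\|^2\le\|u-w\|^2-\tfrac12\langle Bu,u\rangle+4\langle Bw,w\rangle-2\tau\langle N(u),u-w\rangle,\tag{4.4}$$
$$[\tilde u,\tilde u]\le[u,u]-\tfrac12[Bu,u].\tag{4.5}$$

*Proof.* The operator $D_l^\top$ has norm at most $C/r_l$ for both forms $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$. Composition with $f_l$ increases either seminorm by a factor of at most $L$. Since $\sum_{l\ge1} r_l^{-1}\le h^{-1}$ and $L\tau/J\le c_0h^2$,
$$\tau\|N(u)\|\le Cc_0h|u|_1,\qquad\tau[N(u),N(u)]^{1/2}\le Cc_0h|u|_{3/2}.$$
By (2.2), we have $B^2\le B$, $\langle Bu,u\rangle\asymp h^2|u|_1^2$, and $[Bu,u]\asymp h^2|u|_{3/2}^2$. For small $c_0$, the increment $z=Bu+\tau N(u)$ therefore satisfies
$$\|z\|^2\le\tfrac54\langle Bu,u\rangle,\qquad[z,z]\le\tfrac54[Bu,u].$$
Now expand the squares, using $\tilde u=u-z$. Inequality (4.4) follows from $2\langle Bu,w\rangle\le\frac14\langle Bu,u\rangle+4\langle Bw,w\rangle$. Inequality (4.5) follows because Lemma 4.2 gives
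$$-2\tau[N(u),u]\le Cc_0h^2|u|_{3/2}^2\le\tfrac14[Bu,u].\qquad∎$$

From now on, $C$ may also depend on $T$, $L$, $A$, $b$, and a bound for $\|u^0\|$. We may assume that $\tau\|A\|^2\le1$. The second half of (2.6) is a gradient step for the convex function $R|_{V_h}$, whose gradient is $\|A\|^2$-Lipschitz. Hence
$$\|u^{k+1}-w\|^2+2\tau R(u^{k+1})\le\|\tilde u^k-w\|^2+2\tau R(w)\qquad(w\in V_h).\tag{4.6}$$

**Proposition 4.4.** *If the starting values are bounded in $L^2$, then for every $T>0$,*
$$\max_{k\tau\le T}\|u^k\|\le C,\qquad\sum_{1/J\le k\tau\le T}\tau|u^k|_{3/2}^2\le CJ^2 .$$

*Proof.* Take $w=0$ in (4.1), (4.4), and (4.6). This gives $\|\tilde u^k\|\le\|u^k\|$ and
$$\|u^{k+1}\|^2+\tfrac12\langle Bu^k,u^k\rangle\le\|u^k\|^2+\tau\|b\|^2 .$$
The first bound follows. Since $\tau/h^2\le CJ$, we also get $\sum_{k\tau\le T+1}\tau|u^k|_1^2\le CJ$.

At least $1/(J\tau)$ indices satisfy $k\tau\le1/J$. One of them, say $k_0$, has $|u^{k_0}|_1^2\le CJ^2$. Thus
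$$[u^{k_0},u^{k_0}]\le C\|u^{k_0}\|\,|u^{k_0}|_1\le CJ .$$

Next, $\tilde u^k=u^{k+1}+\tau z^k$ with $\|z^k\|\le C$, so
$$[u^{k+1},u^{k+1}]\le[\tilde u^k,\tilde u^k]-2\tau[z^k,u^{k+1}]\le[\tilde u^k,\tilde u^k]+C\tau|u^{k+1}|_1 .$$
Combine this with (4.5) and sum from $k_0$. The terms $\tau|u^{k+1}|_1$ add up to at most $C\sqrt J$, and therefore
$$\sum_{k_0\le k\le T/\tau}h^2|u^k|_{3/2}^2\le CJ .$$
Multiplying by $\tau/h^2\le CJ$ proves the second bound. ∎

#### 4.1.3. Convergence

*Proof of Theorem 3.1, 1 ⇒ 2.* We pass to the limit in an integrated variational inequality, in the manner of [16].

Let $\vartheta_k=1$ if $k\tau\ge1/J$, and $\vartheta_k=0$ otherwise. Combine (4.4) and (4.6), using (4.2) if $\vartheta_k=1$ and (4.1) otherwise. For small $c_0$, the term containing $|u|_1^2/J$ in (4.2) is absorbed by $\frac12\langle Bu,u\rangle$. For every $w\in V_h$ with $|w|_{3/2}\le M$, we obtain
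$$\|u^{k+1}-w\|^2+2\tau\big(\vartheta_kE_h(u^k)+R(u^{k+1})\big)\le\|u^k-w\|^2+2\tau\big(E_h(w)+R(w)\big)+\tau\omega_k,\tag{4.7}$$
where
$$\omega_k=C_M\big(1-\vartheta_k+h^2/\tau+J^{-1/2}+\vartheta_k2^{-\sqrt J/2}|u^k|_{3/2}^2\big).$$
By Proposition 4.4, $\sum_{k\tau\le T}\tau\omega_k\to0$.

Fix $\varepsilon'>0$. Since $G(J'/J,\cdot)\to G(1,\cdot)$ locally uniformly, Jensen's inequality gives
$$E_h(u)\ge\int_\Omega G(J'/J,\nabla_hP_{\varepsilon'}u)=E(P_{\varepsilon'}u)+o(1),\tag{4.8}$$
uniformly for $u$ in bounded sets of $L^2$. The functional $E\circ P_{\varepsilon'}$ is convex and continuous, and it increases to $E$ as $\varepsilon'\downarrow0$.

Let $\bar u_h(t)=u^{k+1}$ for $k\tau<t\le(k+1)\tau$. Let $k_h\le T/\tau$ be an index at which the maximum in statement 2 is attained. From any subsequence we can extract another along which $k_h\tau\to t_*$ and $\bar u_h\rightharpoonup\bar u$ in $L^2((0,T)\times\Omega)$. It suffices to show that $u^{k_h}\to U(t_*)$ along it. By (4.8), weak lower semicontinuity, and monotone convergence,
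$$\liminf\sum_{k<k_h}\tau\big(\vartheta_kE_h(u^k)+R(u^{k+1})\big)\ge\int_0^{t_*}\mathcal E(\bar u)\,dt .$$

Let $Y$ solve (2.7) with a smooth datum $Y_0$, so that $Y\in H^1(0,T;L^2)$. Put $w=P_\varepsilon Y$ and $w^k=\Pi_hw(k\tau)$. For fixed $\varepsilon$, the numbers $|w^k|_{3/2}\le C\|w(k\tau)\|_{H^2}$ are bounded. Moreover,
$$\|u^{k+1}-w^{k+1}\|^2\le\|u^{k+1}-w^k\|^2+2\int_{k\tau}^{(k+1)\tau}\langle w_t,w^{k+1}-u^{k+1}\rangle\,dt .$$
Apply (4.7) with $w^k$, sum over $k<k_h$, and pass to the limit:
$$\limsup\|u^{k_h}-w(t_*)\|^2\le\|u_0-w(0)\|^2+2\int_0^{t_*}\big(\mathcal E(w)-\mathcal E(\bar u)+\langle w_t,w-\bar u\rangle\big)\,dt .$$

As $\varepsilon\to0$, we have $w\to Y$ in $H^1(0,T;L^2)$, while $E(w)\le E(Y)$. So the inequality also holds with $Y$ in place of $w$. The integrand is then nonpositive, because $-Y_t\in\partial\mathcal E(Y)$. Since the flow is nonexpansive,
$$\limsup\|u^{k_h}-U(t_*)\|\le2\|u_0-Y_0\| .$$
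Letting $Y_0\to u_0$ completes the proof. ∎

*Proof of Corollary 3.2.* Take $u^k\equiv u_h$ in (4.7), with test function $\Pi_hw$ for a smooth $w$, and sum over $1/J\le k\tau\le1$. This gives $\limsup(E_h(u_h)+R(u_h))\le\mathcal E(w)$. The infimum of $\mathcal E$ over smooth functions is $\inf\mathcal E$.

Suppose that $u_h\rightharpoonup\bar u$ along a subsequence. Then $\liminf E_h(u_h)\ge E(\bar u)$ by (4.8), and $\liminf R(u_h)\ge R(\bar u)$. Hence $\bar u$ is a minimizer and $R(u_h)\to R(\bar u)$.

If $A=I$, then $\|u^{k+1}\|\le(1-\tau)\|u^k\|+\tau\|b\|$. The ball of radius $\|b\|$ is invariant and contains all fixed points, and Brouwer's theorem provides one. The minimizer is unique by strict convexity. Finally, $\|u_h-b\|\to\|\bar u-b\|$ turns weak convergence into strong convergence. ∎

*Proof of Corollary 3.5.* Here $|f_l|\le J/(2l)$, so $\tau\|N(u)\|\le C\tau/h\le CJh$ for every $u$. Therefore
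$$\|u^J-(I-B)^Ju^0\|\le CJ^2h\to0 .$$
Since $Jh^2\to0$, we have $(I-B)^J\Pi_hu_0\to u_0$, first for smooth $u_0$ and then by density. The expectation of $\|(I-B)^J\eta\|^2$ is the pixel variance times $h^d\sum_\xi(1-\hat B(\xi))^{2J}$, which tends to zero by (2.2). So $u^J\to u_0$ in probability. Apply Theorem 3.1 from step $J$ along almost surely convergent subsequences, and use $J\tau\to0$. ∎

### 4.2. Necessity of the criterion

The implication 2 ⇒ 3 is immediate. For 3 ⇒ 1 we combine lower semicontinuity of the dissipation, as in [21], with the classical test by laminates [17].

*Proof of Theorem 3.1, 3 ⇒ 1.* For $A=0$, the iteration is gradient descent with step $\tau$ for
$$\mathcal H_h(u)=\frac1{2\tau}\langle Bu,u\rangle+\frac1J\sum_{l=1}^J\int_\Omega F_l(D_lu)\ \ge0 .$$

*Step 1.* We claim that any data as in statement 3 satisfy
$$E(u_0)\le\liminf\mathcal H_h(u_h^0).\tag{4.9}$$
With $z=u^{k+1}-u^k$, the Lipschitz bound on $f_l$ gives
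$$\mathcal H_h(u^k)-\mathcal H_h(u^{k+1})\ge\frac1\tau\Big\langle\Big(I-\tfrac12B-\frac{L\tau}{2J}\sum_lD_l^\top D_l\Big)z,z\Big\rangle .$$
By (2.1), $\sum_l|\hat D_l|^2\le C\sum_l|\xi|/r_l\le C|\xi|/h$. The symbol of the operator in parentheses is therefore at least $1-\hat B/2-Cc_0h|\xi|$, with $C=C(d,m)$. For small $c_0$ it is nonnegative. It is at least $1-C\sqrt h$ when $|\xi|\le h^{-1/2}$. Let $\Gamma_h$ be the projection onto these frequencies. Then
$$(1-C\sqrt h)\sum_{k\ge0}\tau^{-1}\|\Gamma_h(u^{k+1}-u^k)\|^2\le\mathcal H_h(u_h^0).$$

If $z_h\in V_h$ converges to $z$ in $L^2$, then so does $\Gamma_hz_h$. This follows from $\|(I-\Gamma_h)w\|\le\sqrt h\,|w|_1$ and approximation by smooth functions. For any partition $0=t_0<\dots<t_p=T$, the Cauchy–Schwarz inequality and statement 3 thus give
$$\sum_{i<p}\frac{\|U(t_{i+1})-U(t_i)\|^2}{t_{i+1}-t_i}\le\liminf\mathcal H_h(u_h^0).$$
The supremum of the left side over partitions is $\int_0^T\|U_t\|^2dt$. Let $T\to\infty$, and use (2.8) and $\inf E=0$. This proves (4.9).

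*Step 2.* Fix $s\in(0,1)$, vectors $a,e\in\mathbb R^d$, and a smooth $1$-periodic function $\chi$. Choose a smooth $u_0$ with $\nabla u_0=a$ on a small ball $\mathcal B$, and choose $\zeta\in C_c^\infty(\mathcal B)$. Set
$$\rho=2^{sJ}h,\qquad\varphi_h(x)=\rho\,\zeta(x)\,\chi(e\cdot x/\rho),\qquad u_h^0=\Pi_h(u_0+\varphi_h).$$
Then $\rho\le2^{-(1-s)J}\to0$, and $\|\nabla^p\varphi_h\|_\infty\le C\rho^{1-p}$ for $p=0,1,2$. So these data are admissible in statement 3, and all $D_lu_h^0$ are uniformly bounded.

For smooth $w$ we have the pointwise bounds
$$|D_l\Pi_hw-\nabla w|\le Cr_l\|\nabla^2w\|_\infty,\qquad|D_l\Pi_hw|\le Cr_l^{-1}\|w\|_\infty .$$
For any fixed small $\kappa>0$ it follows that, uniformly in $x$ and $l$,
$$D_lu_h^0=\begin{cases}\nabla u_0+\zeta\,\chi'(e\cdot x/\rho)\,e+o(1),&l\le(s-\kappa)J,\\[2pt] \nabla u_0+o(1),&(s+\kappa)J\le l\le(1-\kappa)J .\end{cases}$$
The remaining levels contribute $O(\kappa)$ to $\mathcal H_h$, and the viscous term is $O(h^2/\tau)$. By (2.4), $J^{-1}\sum_{l\le s'J}F_l\to G(s',\cdot)$ locally uniformly for each $s'$. Averaging the periodic oscillation and then letting $\kappa\to0$, we find
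$$\lim\mathcal H_h(u_h^0)=E(u_0)+\int_{\mathcal B}\int_0^1\big(G(s,a+\zeta(x)\chi'(y)e)-G(s,a)\big)\,dy\,dx .$$

By (4.9), the double integral is nonnegative. Let $\zeta\uparrow1$ on $\mathcal B$. Then let $\chi'$ converge boundedly to a function equal to $1-\theta$ on an interval of length $\theta$ and to $-\theta$ on the rest of the period. The result is
$$G(s,a)\le\theta\,G(s,a+(1-\theta)e)+(1-\theta)\,G(s,a-\theta e).$$
Since $a$, $e$, and $\theta\in(0,1)$ are arbitrary, $G(s,\cdot)$ is convex. Its gradient $\Psi(s,\cdot)$ is therefore monotone. ∎

**Remark 4.5.** In Example 3.3, the Hessians of $\mathcal H_h$ have no lower bound that is uniform in $h$. To see this, let $j=\lfloor J/2\rfloor$, and let $w\in V_h$ be an $r_j$-periodic function of $x_1$. Then $D_lw=0$ for $l\ge j$. For $l\le j-2$ we have $\hat D_l(2\pi e_1/r_j)\ne0$, so for generic $w$ none of these $D_lw$ has a zero.

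Take $u_0$ and $\varphi_h$ from Step 2, with $s=\frac34$, $a=3e_1$, and $e=e_1$. At the point $\Pi_hu_0+\Lambda_hw$, with $\Lambda_h$ large enough, the levels $l\le j-2$ contribute $o(1)$ to the second variation in the direction $\Pi_h\varphi_h$. By the computation in Step 2, this second variation tends to
$$\|\zeta\|^2\int_0^1\chi'(y)^2\,dy\int_{1/2}^{3/4}\frac{1-9s^2}{(1+9s^2)^2}\,ds .$$
This is negative for nonzero $\zeta$ and nonconstant $\chi$, whereas $\|\varphi_h\|\to0$.

### 4.3. Convergence of the uniform threshold iteration

*Proof of Theorem 3.6.* We deduce convergence to a smooth solution from stability of the linearization, following Strang's principle [23]. The stability comes from an integration by parts in the scale variable.

The symmetric matrix $D_a\Psi(s,a)$ has the eigenvalues $s\,g(s^2|a|^2)$ and $|a|^{-1}\int_0^{s|a|}g(r^2)\,dr$. Let $M=\|\nabla u_0\|_\infty$ and $\mu=\min_{[0,K^2M^2]}g>0$. Then
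$$\mu sI\le D_a\Psi(s,a)\le sI\qquad(|a|\le M,\ 0\le s\le K).\tag{4.10}$$
The maximum principle for directional derivatives gives $|\nabla U|\le M$. Thus (3.3) is uniformly parabolic along its solution, which is global and smooth by the classical theory [14]. Below, constants may depend on $g$, $K$, $T$, and $u_0$.

*Step 1: linear stability.* For a function $y$ and a family of vector fields $\Phi=(\Phi_s)$, define
$$X(y)^2=\int_0^K\|\nabla P_{\lambda s}y\|^2ds,\qquad\|\Phi\|_*^2=\int_0^K\|\Phi_s\|^2ds,\qquad Z\Phi=\tau\operatorname{div}\int_0^KP_{\lambda s}\Phi_s\,ds .$$
The tight frame identity gives $\tau X(y)^2\le\|y\|^2$. Also $|\langle Z\Phi,y\rangle|\le\tau\|\Phi\|_*X(y)$, and so $\|Z\Phi\|^2\le\tau\|\Phi\|_*^2$.

Fix $k$ with $k\tau\le T$. Put $H_s(x)=D_a\Psi(s,\nabla U(x,k\tau))$ and $H_s'=\partial_sH_s$. The operator $\mathcal Ly=-Z(H_s'\nabla P_{\lambda s}y)$ is bounded and self-adjoint.

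Let $y$ be smooth and $w_s=\nabla P_{\lambda s}y$, so that $\partial_sw_s=\lambda\Delta w_s$. Integrating by parts in $s$ and then in $x$, we get
$$\begin{aligned}\tau^{-1}\langle\mathcal Ly,y\rangle=\int_0^K\langle H_s'w_s,w_s\rangle\,ds={}&\langle H_Kw_K,w_K\rangle+2\lambda\sum_i\int_0^K\langle H_s\partial_iw_s,\partial_iw_s\rangle\,ds\\&-\lambda\int_0^K\langle(\Delta H_s)w_s,w_s\rangle\,ds .\end{aligned}$$
The same identity with $H_s=sI$ reads
$$X(y)^2=K\|w_K\|^2+2\lambda\int_0^Ks\|\nabla w_s\|^2ds .$$
By (4.10), $\tau^{-1}\langle\mathcal Ly,y\rangle$ lies between $(\mu-C\lambda)X(y)^2$ and $(1+C\lambda)X(y)^2$. For small $\lambda$, and by density for all $y\in L^2$,
$$\tfrac\mu2\tau X(y)^2\le\langle\mathcal Ly,y\rangle\le\tfrac32\tau X(y)^2\le\tfrac32\|y\|^2 .$$
In particular, $\|\mathcal Ly\|^2\le\frac32\langle\mathcal Ly,y\rangle\le\frac94\tau X(y)^2$. Expanding the square gives
$$\begin{aligned}\|y-\mathcal Ly+Z\Phi\|^2&\le\|y\|^2-\tfrac\mu4\tau X(y)^2+5\tau X(y)\|\Phi\|_*+\tau\|\Phi\|_*^2\\&\le\|y\|^2-\tfrac\mu8\tau X(y)^2+C\tau\|\Phi\|_*^2 .\end{aligned}\tag{4.11}$$

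*Step 2: the error.* Let $e^k=u^k-U(k\tau)$, and now put $w_s=\nabla P_{\lambda s}e^k$. Since $U$ is smooth, it satisfies (3.2) up to an error $O(\lambda^2)$ in $H^3$. Thus
$$e^{k+1}=e^k-\mathcal Le^k+Z\Theta+\varrho^k,\qquad\|\varrho^k\|_{H^3}\le C\lambda^2,$$
where, with $U$ evaluated at time $k\tau$,
$$\Theta_s=f(s,\nabla P_{\lambda s}U+w_s)-f(s,\nabla P_{\lambda s}U)-D_af(s,\nabla U)w_s .$$

Suppose that $\|e^k\|_{H^3}\le\kappa\le1$, so that $\|w_s\|_\infty\le C\kappa$. The field $\Theta_s$ is the sum of two terms. One is linear in $w_s$, with a coefficient that is $O(\lambda)$ in $C^3$. The other is a smooth function of $(x,w_s)$ that vanishes to second order at $w_s=0$. The Moser product and composition estimates [24, Chapter 13, section 3] give
$$\|\Theta_s\|_{H^3}\le C(\lambda+\kappa)\|w_s\|_{H^3}.$$

For $|\alpha|\le3$ we have $\partial^\alpha(e^{k+1}-\varrho^k)=(I-\mathcal L)\partial^\alpha e^k+Z\Phi^\alpha$, where
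$$\Phi_s^\alpha=\partial^\alpha(H_s'w_s)-H_s'\partial^\alpha w_s+\partial^\alpha\Theta_s .$$
The commutator involves only derivatives of $w_s$ of order less than $|\alpha|$. So, for $0<\eta\le1$,
$$\sum_{|\alpha|\le3}\eta^{2|\alpha|}\|\Phi^\alpha\|_*^2\le\big(C\eta^2+C_\eta(\lambda+\kappa)^2\big)\sum_{|\alpha|\le3}\eta^{2|\alpha|}X(\partial^\alpha e^k)^2 .$$

Choose first $\eta$, and then $\kappa$ and $\lambda$, so small that this is absorbed in (4.11). In the equivalent norm $\|e\|_\eta^2=\sum_{|\alpha|\le3}\eta^{2|\alpha|}\|\partial^\alpha e\|^2$, we obtain
$$\|e^{k+1}\|_\eta\le\|e^k\|_\eta+C\lambda^2 .$$
There are at most $T/(2\lambda)$ steps. If $\lambda$ and $\|e^0\|_{H^3}$ are small, induction shows that $\|e^k\|_{H^3}\le\kappa$ throughout, and the stated estimate follows. ∎

*Proof of Corollary 3.7.* Write $U_K$ for the solution of (3.3) and $E_K$ for its energy, whose density is
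$$G(K,a)=\int_0^{|a|}\int_0^{K\rho}g(r^2)\,dr\,d\rho .$$
Put $E_\infty(u)=\gamma\int|Du|$. For $0<\kappa<\frac12$ and all large $K$,
$$(1-\kappa)\gamma|a|-\kappa\le G(K,a)\le\gamma|a| .$$
Hence $E_K\le E_\infty\le E_K+2\kappa(E_K+1)$. The subgradient inequalities for the two flows, together with $E_K(U_K(t))\le E_\infty(u_0)$, give
$$\frac12\frac d{dt}\|U_K-V\|^2\le E_K(V)-E_K(U_K)+E_\infty(U_K)-E_\infty(V)\le2\kappa\big(E_\infty(u_0)+1\big).$$
Thus $U_K\to V$ in $C([0,T];L^2)$, and Theorem 3.6 finishes the proof. ∎
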